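# On the Difference Between Memory and a Clock for Modeling Time-Dependent PDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural operators with memory outperform Markovian ones when a PDE is observed at low resolution. If the initial condition is resolved, however, the first coarse frame determines the whole trajectory, and a memory layer might be doing no more than telling the time. We ask how many real numbers a model *that is given the time* must remember in order to predict the first $k$ Fourier modes exactly. For scalar second-order parabolic equations on the circle the answer is zero, however under-resolved the solution becomes. For Burgers' equation the resulting memoryless closure is Lipschitz uniformly in small viscosity, even after shocks form. For the Kuramoto–Sivashinsky equation at low viscosity the answer is $\Theta(k)$: up to a constant factor, no continuous memory is smaller than a copy of the initial frame.

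## 1 Introduction

Learned solvers for time-dependent PDEs often see only a coarse version of the solution. Buitrago Ruiz et al. (2024) showed that in this situation a neural operator with a memory layer can be several times more accurate than a Markovian one. They explain the gain through the Mori–Zwanzig formalism. For a linear example, they prove that the equation with the memory term can be arbitrarily far from the Galerkin truncation.

Their setting has a special feature. Both equations in their theorem start from resolved data. Their Kuramoto–Sivashinsky (KS) trajectories also start from resolved data, and their model is rolled out from a single frame. There is then no hidden initial information for memory to recover. On the other hand, a recurrent layer can always count steps, which a Markovian operator cannot. This suggests a question:

> *With resolved initial data, does a model need memory, or only a clock? If it needs memory, how much?*

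Counting dimensions does not decide this, since a frame has exactly as many coordinates as the initial condition. We show that the answer depends on the equation. The two one-dimensional equations in the main experiments of that paper lie at opposite extremes. Our contributions are the following.

- **A clock suffices** for scalar second-order parabolic equations on the circle. This holds at all resolutions, amplitudes and times, for Fourier truncation and for grid sampling (Theorem 1).
- For Burgers' equation, the exact memoryless closure obeys an **explicit Lipschitz bound that survives the inviscid limit** (Theorem 2).
- Our main result is that **KS needs $\Theta(k)$ memory variables even with a clock**, for viscosities $k^{-A}\le\nu\le c_0k^{-2}$ with $A$ arbitrary and $k$ large (Theorem 3). The bound covers all continuous architectures and holds for arbitrarily small data.

## 2 Related Work

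The theorem of Buitrago Ruiz et al. (2024) compares memory with one particular Markovian model, for a linear PDE. Armegioiu (2026) uses the Mori–Zwanzig identity to motivate memory in generative rollouts. Hur et al. (2026) bound the gain from memory from above and show that it vanishes at high resolution. Kong (2026) finds empirically that history plays different roles for KS and Burgers' equation under noisy sensing.

The closest lower bound that we know is due to Polemitis et al. (2026), who determine the exact continuous memory dimension of a coarsened upwind scheme. They use a rank count on an open set of fine initial states, so the memory stores unresolved initial information. Here there is no such information. We know of no earlier lower bound on memory dimension for a nonlinear PDE with resolved data.

Replacing memory by explicit time dependence is an old idea. The time-convolutionless formalism does so for linear dynamics as long as the projected propagator is invertible (Breuer and Petruccione, 2002). The $t$-model and its renormalized versions are approximate closures of this kind, often tested on Burgers' equation with resolved data (Chorin et al., 2002; Bernstein, 2007; Price et al., 2021). Theorems 1 and 2 show that an exact closure of this kind exists there for all time. Theorem 3 shows that none exists for KS at low viscosity.

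Theorem 1 is a short application of the determinant of Karlin and McGregor (1959). It can also be derived from zero-number theory (Angenent, 1988), which Brunovský (1990) and Matano and Nakamura (1997) used to write attractors as graphs over finitely many modes. The proof of Theorem 3 uses exponential expansions in the spirit of Foias and Saut (1987). Its last step is the Borsuk–Ulam argument familiar from nonlinear widths (DeVore et al., 1989). The main work is to construct the sphere of solutions to which that argument applies.

## 3 Preliminaries

We work on $\mathbb T=\mathbb R/2\pi\mathbb Z$ with normalized Lebesgue measure. For $k\ge1$, let $V_k$ be the space of real trigonometric polynomials of degree at most $k$. Let $d=2k+1$ be its dimension and $\mathcal P_k$ the orthogonal projection onto it.

**Definition 1 (Resolved data and frames).** Fix $B>0$ and a time step $\tau>0$. The resolved data are
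$$\mathcal D_B=\{u_0\in V_k:\|u_0\|_\infty\le B\}.$$
The *frame* $y_t\in\mathbb R^d$ of a solution $u$ is either the Fourier truncation $\mathcal P_ku(t)$ or the vector of values of $u(t)$ at $d$ fixed distinct points.

**Definition 2 (Clocked model).** A clocked model with $m$ memory variables is a family of continuous maps $F_t:\mathbb R^d\times\mathbb R^m\to\mathbb R^d\times\mathbb R^m$, $t\in\tau\mathbb N_0$, run as
$$(\hat y_{t+\tau},z_{t+\tau})=F_t(y_t,z_t),\qquad z_0=0.$$
It is *exact* if $\hat y_{t+\tau}=y_{t+\tau}$ for all $t$ and all $u_0\in\mathcal D_B$. The *memory dimension* $m^*$ is the least $m$ for which an exact model exists.

This class contains state space models, LSTMs and finite windows. An exact model stays exact when it is fed its own predictions. For a well-posed equation $m^*\le d$, because the model can store $y_0$, which determines $u_0$.

## 4 A Clock Suffices: Second-Order Equations

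**Theorem 1 (No memory is needed).** *Let $u,v$ be smooth solutions on $[0,T]\times\mathbb T$ of*
$$u_t=G(t,x,u,u_x,u_{xx}),$$
*where $G$ is smooth with positive derivative in its last argument. Suppose that $u_0\ne v_0$ both lie in $V_k$. Then, for every $t\in[0,T]$, we have $\mathcal P_ku(t)\ne\mathcal P_kv(t)$, and $u(t)$ and $v(t)$ agree at no more than $2k$ points.*

*In particular, if the data in $\mathcal D_B$ have global smooth solutions that depend continuously on them in the uniform norm, then $m^*=0$ for both kinds of frame.*

For Burgers' equation one might expect this injectivity to degenerate as shocks sharpen. It does not.

**Theorem 2 (Uniformity in the viscosity).** *Let $u,v$ solve $u_t+uu_x=\nu u_{xx}$ with data in $\mathcal D_B$. Here $\nu\ge0$, and entropy solutions are taken when $\nu=0$. For all $t\ge0$,*
$$\|u_0-v_0\|_2\le d^{\,k}\,(1+kBt)^{d(d+1)/2}\,e^{\nu k^2d\,t}\;\|\mathcal P_ku(t)-\mathcal P_kv(t)\|_2. \tag{1}$$

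Both theorems are proved in Appendix A.

**Remark 1.** By $L^1$ contraction, $\|u(t)^2-v(t)^2\|_1\le2B\|u_0-v_0\|_2$. So (1) makes the exact flux $\mathcal P_k(u^2/2)$ at time $t$ a Lipschitz function of $\mathcal P_ku(t)$, uniformly for $\nu\in[0,1]$. The whole Mori–Zwanzig memory term is thus a function of the time and the current frame. The constant grows quickly with $k$, and we do not claim that it is sharp.

**Remark 2.** Theorem 1 also covers the linear example of Buitrago Ruiz et al., when the Laplacian is taken with its dissipative sign. It does not conflict with their Burgers experiments, whose initial data are not band-limited.

**Remark 3.** The clock cannot be dropped. Take Burgers' equation with $\lambda=\nu k^2>0$ and $u_0=-2a\sin kx$. Then $\mathcal P_ku(t)=-2b(t)\sin kx$, where
$$b(t)=ae^{-\lambda t}\Big(1-a^2k^2\iint_{0<r<s<t}e^{-4\lambda(s-r)-2\lambda r}\,dr\,ds+O(a^4)\Big).$$
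An exact time-independent memoryless model would have to treat $y_\tau$ as a fresh initial condition. Its prediction at $t=2\tau$ would then omit the region $r<\tau<s$ from the integral, and so would be wrong for small $a\neq0$.

## 5 A Clock Does Not Suffice: the Kuramoto–Sivashinsky Equation

We now take Fourier frames and consider
$$u_t+uu_x+u_{xx}+\nu u_{xxxx}=0. \tag{2}$$
Other periods reduce to this one by scaling. The modes below $\nu^{-1/2}$ are linearly unstable, so small $\nu k^2$ is the low-resolution regime.

**Theorem 3 (Linear memory is needed).** *There is an absolute constant $c_0>0$ such that the following hold for (2), for all $B,\tau>0$ and $0<\nu\le c_0k^{-2}$.*

*(a) For every sufficiently large $T$, there are two data in $\mathcal D_B$ whose frames vanish at time $T$ and are opposite and nonzero at time $T+\tau$. Hence every memoryless clocked model has relative error at least $1$ at some step of some trajectory.*

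*(b) For every $A>2$ there is $k_0(A)$ such that, if also $k\ge k_0(A)$ and $\nu\ge k^{-A}$, then*
$$c_0k\le m^*\le 2k+1 .$$
*More precisely, for every sufficiently large $T$ there is $\varepsilon>0$ with the following property. For any continuous $Z:\mathcal D_B\to\mathbb R^m$ with $m<c_0k$, there are two data that have the same value of $Z$, the same frame at time $T$, and frames at least $\varepsilon$ apart at time $T+\tau$.*

The proof is in Appendix B.

**Remark 4.** The mechanism is as follows. Small resolved modes seed unresolved modes near $(3\nu)^{-1/2}$. These grow much faster, and their products feed back into the frame. We tune the even-numbered initial modes so that, on a band of order $k$ odd-numbered modes, the feedback dominates and acts as an adjustable weighted Hankel matrix. Any direction in that band can then be hidden at time $T$. The result is a sphere of solutions on which antipodal points have identical frames.

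**Remark 5.** Theorem 3 is a worst-case statement. The constant $c_0$ is small, and we do not estimate $T$ or $\varepsilon$. The theorem therefore does not account for the size of the gains measured in experiments. The condition $\nu\ge k^{-A}$ is used only in an arithmetic step, Lemma 4.

## 6 Conclusion and Future Work

Loss of resolution does not by itself create a need for memory. Burgers' equation can put a substantial share of its energy beyond the cutoff and still be predicted exactly from the time and the current frame. KS, with the same nonlinearity, needs a memory comparable to a whole frame. This suggests a time-conditioned Markovian operator as a baseline whenever training trajectories start from resolved data.

Several questions remain open: the memory needed at a prescribed accuracy, the effect of observing more modes than the data contain, and the memory dimension of the two-dimensional Navier–Stokes equations.

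## Appendix A: Replacing Memory by a Clock

Let $e_1,\dots,e_d$ be the standard real orthonormal basis of $V_k$. By the Vandermonde formula,
$$W(x):=\det[e_a(x_b)]=C\prod_{a<b}\sin\frac{x_b-x_a}{2},$$
and we order the basis so that $C>0$. Then $W>0$ on
$$\mathcal A=\{x_1<\dots<x_d<x_1+2\pi\}.$$
For the propagator $U_t$ of a linear equation, put $\Phi(t,x)=\det[(U_te_a)(x_b)]$. Expanding the determinants gives Andréief's identity:
$$\det\big(\mathcal P_kU_t|_{V_k}\big)=\frac1{d!}\int_{\mathbb T^d}\Phi(t,x)W(x)\,dx,\qquad \frac1{d!}\int_{\mathbb T^d}W^2\,dx=1. \tag{3}$$
The functions $\Phi W$ and $W^2$ are symmetric and periodic. Inequalities for them on $\mathcal A$ therefore hold almost everywhere on $\mathbb T^d$.

**Proof of Theorem 1.** Integrating the derivative of $G$ along the segment from $v$ to $u$ shows that $w=u-v$ solves a linear equation of the form in Lemma 1 below. Thus $w(t)=U_tw_0$ with $0\ne w_0\in V_k$, and $\Phi>0$ on $\mathcal A$. Since $\Phi\neq0$ there, $w(t)$ cannot vanish at $d$ distinct points. By (3), $\mathcal P_kw(t)\ne0$.

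For the last assertion, $u_0\mapsto y_t$ is a continuous injection of the compact set $\mathcal D_B$, so its inverse is continuous. Compose this inverse with $u_0\mapsto y_{t+\tau}$ and extend to $\mathbb R^d$ by Tietze's theorem. This gives $F_t$. ∎

**Proof of Theorem 2.** Let $\nu>0$. The difference $w=u-v$ solves $w_t+(\beta w)_x=\nu w_{xx}$ with $\beta=(u+v)/2$. The slope $p=u_x$ satisfies $p_t+up_x+p^2=\nu p_{xx}$, and $p(0)\le kB$ by Bernstein's inequality. The same holds for $v$, so the maximum principle gives
$$\beta_x\le\ell(t):=\frac{kB}{1+kBt}.$$

The determinant $\Phi$ solves
$$\Phi_t+\sum_b\partial_{x_b}\big(\beta(t,x_b)\Phi\big)=\nu\nabla^2\Phi. \tag{4}$$
On $\mathcal A$, the product formula for $W$ gives
$$\frac1W\sum_b\partial_{x_b}\big(\beta(x_b)W\big)=\sum_b\beta_x(x_b)+\sum_{a<b}\frac{\beta(x_b)-\beta(x_a)}2\cot\frac{x_b-x_a}2\le\frac{d(d+1)}2\,\ell .$$
To see the inequality, note that each pair term is symmetric and periodic, so we may assume that $x_b-x_a=h\in(0,\pi]$. The term is then at most $\ell\,\frac h2\cot\frac h2\le\ell$.

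Also $-\nabla^2W=\big(\sum_{|j|\le k}j^2\big)W\le k^2d\,W$. Hence $\phi(t)W$ is a subsolution of (4) on $\mathcal A$, where
$$\phi(t)=(1+kBt)^{-d(d+1)/2}e^{-\nu k^2d\,t}.$$
It agrees with $\Phi$ at $t=0$ and on $\partial\mathcal A$, so $\Phi\ge\phi W$. By (3), $\det(\mathcal P_kU_t|_{V_k})\ge\phi(t)$.

Since $U_t$ contracts $L^1$, we have $\|\mathcal P_kU_tf\|_2\le\sqrt d\,\|f\|_1\le\sqrt d\,\|f\|_2$. The least singular value of $\mathcal P_kU_t|_{V_k}$ is therefore at least $\phi(t)\,d^{-(d-1)/2}$, which is (1). The case $\nu=0$ follows because viscous solutions converge in $L^1$ to the entropy solution at each time. ∎

**Lemma 1.** *For $w_t=\alpha_2w_{xx}+\alpha_1w_x+\alpha_0w$ with smooth coefficients on $[0,T]\times\mathbb T$ and $\alpha_2>0$, we have $\Phi>0$ on $[0,T]\times\mathcal A$.*

*Proof.* The function $\Phi$ solves the uniformly parabolic equation obtained by applying the spatial operator in each variable $x_b$ and summing. It vanishes on $\partial\mathcal A$, where two columns coincide, and it equals $W>0$ initially. The closure of $\mathcal A$ is compact modulo translation by $(2\pi,\dots,2\pi)$. The weak and strong maximum principles give the claim. ∎

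## Appendix B: Quantifying the Memory of the Kuramoto–Sivashinsky Equation

### B.1 Notation and Auxiliary Statements

Fix a sufficiently small absolute constant $\delta>0$. Put $c_0=\delta^4/3$ and $M=(3\nu)^{-1/2}$, so that
$$k\le\delta^2M.$$
Constants in $O(\cdot)$ are absolute and independent of $\delta$. Limits $T\to\infty$ are taken with $k,\nu,\tau$ fixed.

We use solutions of the form $u=-2\sum_{n\ge1}b_n\sin nx$. With $b_{-n}=-b_n$, equation (2) becomes
$$\dot b_n=\sigma(n)b_n+\frac n2\sum_{p+q=n}b_pb_q,\qquad\sigma(n)=n^2-\nu n^4. \tag{5}$$
For a parameter $\theta\in[0.3k,0.35k]$ to be chosen, set
$$\kappa=\tfrac23M+\theta,\qquad n_0=M-\tfrac\theta2,\qquad\gamma=\theta M-\tfrac{\theta^2}4 .$$
For real $n\ge0$ define
$$c(n):=\kappa n-\sigma(n)=\theta n+\frac{n(n+2M)}{3M^2}(n-M)^2. \tag{6}$$
On $[0,k]$ we have $c(n)=\frac23Mn+O(k^2)$ and $c'\ge M/2$. Since $\theta n+(n-M)^2=\gamma+(n-n_0)^2$, we also have
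$$c(n)=\gamma+(1+O(\delta))(n-n_0)^2+O(\delta k^2)\qquad\text{for }|n-M|\le2\delta M. \tag{7}$$

Regard the initial values $b_p(0)$, $0<|p|\le k$, in (5) as independent complex variables, with all other initial values zero. A monomial $\prod_{p\in\mu}b_p(0)$ is indexed by a multiset $\mu$, whose elements we call *leaves*. It can occur only in the Taylor series of $b_j(t)$ with $j=\sum_{p\in\mu}p$. Let $C_\mu(t)$ be its coefficient there, and put $\|\mu\|=\sum_{p\in\mu}|p|$.

A *term* of $b_j$ is such a $\mu$ together with a partition into *blocks* with nonzero sums $n_1,n_2,\dots$. Its *cost* is
$$\kappa\|\mu\|-\sum_a\sigma(n_a)=\sum_ac(|n_a|)+\kappa\Big(\|\mu\|-\sum_a|n_a|\Big). \tag{8}$$
The next lemma shows that, for data of size $e^{-\kappa|p|T}$, each monomial is bounded at time $T$ by $e^{-T\cdot\text{cost}}$ for its cheapest partition, up to a power of $T$.

**Lemma 2 (Expansion).**

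1. *Suppose that $e^{\kappa|p|T}b_p(0)$ stays bounded as $T\to\infty$. For every $H>0$, the Taylor series of $b_j(t)$ can be truncated at a degree independent of $T$ so that the remainder and its first derivatives in the data are $o(e^{-HT})$, uniformly for $t\le T+\tau$.*
2. *$|C_\mu(t)|$ is at most a polynomial in $t$ times $\max\exp\big(t\sum_a\sigma(n_a)\big)$, the maximum being over the partitions of $\mu$.*
3. *Let the positive and negative leaves of $\mu$ have sums $n$ and $-n'$, where $0<n'<n<1.2M$. Suppose that the partition by sign is the unique one of least cost. Put $\omega=\sigma(n)+\sigma(n')$. Then $\omega>\sigma(n-n')$, and there is $h>0$ such that, when $b_{-p}(0)=-b_p(0)$,*
$$C_\mu(t)\prod_{p\in\mu}b_p(0)=-(h+o(1))\,e^{\omega t}\prod_{p\in\mu}b_{|p|}(0)\qquad(t\to\infty).$$

**Lemma 3 (Cheap terms).** *A term of $b_j$, $1\le j\le k$, with cost at most $\frac34Mk$ is of one of two types.*

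*(L) All block sums have modulus at most $M/2$. In this case, for every $0\le i\le\min(k,\|\mu\|)$,*
$$\mathrm{cost}\ge c(i)+\tfrac M2(\|\mu\|-i).$$

*(H) Exactly two block sums have modulus greater than $M/2$, and they are $n>0$ and $-n'<0$. In this case, with $E=\|\mu\|-n-n'\ge0$ and $D=\frac{n+n'}2-n_0$,*
$$\mathrm{cost}\ge2\gamma+\tfrac12j^2+\tfrac32D^2+\tfrac17ME-O(\delta k^2).$$

Note that $E=0$ exactly when the partition is the partition by sign.

**Lemma 4 (Choice of a frequency).** *If $k$ is large in terms of $A$ and $\delta$, and $100k\le x\le k^A$, then some even $K\in[0.72k,0.78k]$ satisfies $\operatorname{dist}(x,K\mathbb Z)\le\delta k$.*

The lemmas are proved in Section B.4.

### B.2 Proof of Theorem 3(a)

By (6), the minimum of $c(Nk)+c(Nk+k)$ over integers $N>M/(2k)$ is $2\theta M+O(k^2)$, and it is continuous in $\theta$. Since $c(k)=\frac23Mk+O(k^2)$, we can choose $\theta$ so that this minimum equals $c(k)$. Then $c(k)=2\gamma+O(k^2)$.

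Take $b_{\pm k}(0)=\pm\alpha e^{-\kappa kT}$ and all other initial values zero. Consider the terms of $b_k$ with leaves $\pm k$ and cost at most $c(k)$. By Lemma 3, the only one of type (L) is the single leaf. For type (H) we get $E=O(k^2/M)<k$. Since $E$ is a multiple of $k$, it vanishes. The block sums are then $(N+1)k$ and $-Nk$, where $N$ attains the minimum.

By Lemma 2, for $t'\in\{0,\tau\}$ and locally uniformly in $\alpha$,
$$e^{c(k)T}b_k(T+t')\longrightarrow f_{t'}(\alpha)=\alpha e^{\sigma(k)t'}-\sum_Nh_N\alpha^{2N+1}e^{\omega_Nt'}.$$
The sum is over the minimizers, with $h_N>0$ and $\omega_N>\sigma(k)$. The function $f_0$ changes sign at some $\alpha_*>0$, and $f_\tau(\alpha_*)<0$. So for large $T$, some $\alpha$ near $\alpha_*$ gives $b_k(T)=0$ and $b_k(T+\tau)\ne0$.

This solution is $2\pi/k$-periodic, so its frame is $-2b_k\sin kx$. Its translate by $\pi/k$ has the opposite frame at every time. Both data lie in $\mathcal D_B$ for large $T$. Finally, a common prediction $\hat y$ for the targets $\pm y$ satisfies $\max_\pm\|\hat y\mp y\|\ge\|y\|$. ∎

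### B.3 Proof of Theorem 3(b)

**Step 1: Frequencies.** Let $j_0$ be the largest even integer not exceeding $(1-\delta)k$, and let $I$ be the set of odd integers in $[1,k]$. Put
$$X=\{i\in I:i>j_0\},\qquad X'=2j_0-X,\qquad S=(X+X)\cup\{2j_0\}.$$
Then $r:=|X|\ge\delta k/2\ge c_0k$. Call the elements of $X\cup X'$ *near* and the other elements of $I$ *far*. Near modes equal $k+O(\delta k)$, and far modes are at most $j_0-\delta k$. The elements of $S$ equal $2k+O(\delta k)$.

By the intermediate value theorem, choose $\theta\in[0.3k,0.35k]$ so that
$$c(j_0)=2\gamma+0.55k^2.$$
By Lemma 4, choose an even $K\in[0.72k,0.78k]$ and an integer $N_0$ with
$$\big|N_0K-(n_0-\tfrac32k)\big|\le\delta k. \tag{9}$$
The range of $K$ ensures that
$$\operatorname{dist}(k,K\mathbb Z)\ge0.22k,\qquad\operatorname{dist}(2k,K\mathbb Z)\ge0.16k,\qquad\operatorname{dist}(4k,K\mathbb Z)\ge0.1k. \tag{10}$$
We call the modes $s-2K$, $s\in S$, the *control modes*. They are even and lie in $[0.4k,0.6k]$.

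**Step 2: Amplitudes.** Let $g(p)=c(N_0K+p)-\gamma$. By (7) and (9),
$$g(p)=(p-\tfrac32k)^2+O(\delta k^2)\qquad(0\le p\le2k).$$
Define
$$\Lambda=c(j_0)-g(j_0)=2\gamma+0.3k^2+O(\delta k^2),$$
$$\psi_s=\Lambda-2\gamma-g(s)=0.05k^2+O(\delta k^2)\qquad(s\in S).$$
For $i\in I$ define
$$\Lambda_i=\begin{cases}\Lambda&i\text{ near},\\ \Lambda-k^2&i\text{ far},\end{cases}\qquad\chi_i=\begin{cases}-g(i)&i\in X,\\ \Lambda_i-c(i)&i\notin X.\end{cases}$$

On $[0,k]$ we have $(c-g)'(p)=\sigma'(N_0K+p)-\sigma'(p)=\frac23M+O(k)>0$. For far $i$ we have $c(j_0)-c(i)\ge\delta kM/2\ge k^2/(2\delta)$. Therefore
$$c(i)+\chi_i>\Lambda\ \ (i\in X),\qquad\chi_i>-g(i)\ \ (i\in X'),\qquad\chi_i\ge k^2\ \ (i\text{ far}). \tag{11}$$
In particular, $\chi_i\ge-\frac14k^2-O(\delta k^2)$ for all $i\in I$.

For $a\in\mathbb R^S$, $\xi\in\mathbb R^I$ and $\eta>0$, take the sine polynomial whose only nonzero coefficients are
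$$b_K(0)=e^{-\kappa KT},\qquad b_{s-2K}(0)=a_s\,e^{-(\kappa(s-2K)+\psi_s)T},\qquad b_i(0)=\eta\,\xi_i\,e^{-(\kappa i+\chi_i)T}. \tag{12}$$
Replacing $\xi$ by $-\xi$ translates the solution by $\pi$. This fixes the even modes and negates the odd modes at all times. We study the rescaled odd modes
$$R^{T,t'}_j(a,\xi)=\eta^{-1}e^{\Lambda_jT}\,b_j(T+t'),\qquad j\in I,\quad t'\in\{0,\tau\}.$$

**Step 3: The limiting map.** We claim the following. On any prescribed bounded set, if $\eta=\eta(T)$ is small enough, then $R^{T,t'}$ converges in $C^1$ as $T\to\infty$ to
$$R^{t'}_j(a,\xi)=\mathbf 1_{j\notin X}\,e^{\sigma(j)t'}\xi_j\;-\;\mathbf 1_{j\text{ near}}\sum_{i\in X:\ i+j\in S}h_{ij}\,e^{\omega_{ij}t'}\,a_{i+j}\,\xi_i, \tag{13}$$
where $h_{ij}>0$ and $\omega_{ij}>\sigma(j)$.

For fixed $T$, as $\eta\to0$, the map $R^{T,t'}$ converges in $C^1$ to its part linear in $\xi$. It suffices to treat that part. It consists of the terms with exactly one odd leaf $\pm i$, all other leaves being $\pm K$ or signed control modes.

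By Lemma 2(1), only finitely many terms matter. The remainder estimate is uniform for complex $a$ in bounded sets, so it also controls derivatives in $a$. By Lemma 2(2), a term is negligible if
$$\mathcal E:=\mathrm{cost}+\chi_i+\sum_{\text{control leaves}}\psi_s\;>\;\Lambda_j .$$
Terms of cost greater than $\frac34Mk$ are negligible, because $\Lambda\le0.7Mk+O(k^2)$. We apply Lemma 3 to the others.

*Type (L).* If there is more than one leaf, then $\|\mu\|-i\ge0.4k$. Hence
$$\mathcal E\ge c(i)+\chi_i+Mk/5\ge\Lambda-k^2+Mk/5>\Lambda.$$
A single leaf has $i=j$ and $\mathcal E=c(j)+\chi_j$. By (11) it is negligible for $j\in X$. For $j\notin X$ it gives the first summand of (13).

*Type (H), with $i$ or $j$ far.* If $i$ is far, then $\mathcal E\ge2\gamma+k^2-O(\delta k^2)>\Lambda$. If $j$ is far, then $\mathcal E\ge2\gamma-\frac14k^2-O(\delta k^2)>\Lambda-k^2$. These terms are negligible.

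*Type (H), with $i$ and $j$ near.* Now
$$\mathcal E-\Lambda\ge\sum_{\text{control leaves}}\psi_s-0.05k^2+\tfrac32D^2+\tfrac17ME-O(\delta k^2). \tag{14}$$
So terms with two or more control leaves are negligible.

For the remaining terms, reduce the identity $\sum_{p\in\mu}p=j$ modulo $K$. Near modes are congruent to $k+O(\delta k)$, and control modes to $2k+O(\delta k)$. By (10), neither $2k$ nor $4k$ is within $O(\delta k)$ of $K\mathbb Z$. This leaves two possibilities:

- (i) There is no control leaf, the odd leaf is $+i$, and $i=j$.
- (ii) There is one control leaf $+(s-2K)$, the odd leaf is $-i$, and $s=i+j$.

In both cases every block sum is congruent to $0$, $j$, $-i$ or $i+j$. Being nonzero, it has modulus at least $k/10$ by (10). A third block would therefore force $E\ge k/10$. So would a block with leaves of both signs, since every leaf has modulus at least $0.4k$. By (14), such terms are negligible, and we may assume that $E=0$.

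In case (i), $(n,n')=(NK+j,NK)$ for some integer $N$. By (9), $D=(N-N_0)K-k+O(\delta k)$. Then $\frac32D^2\ge0.07k^2$ by (10), and the term is negligible by (14).

In case (ii), $(n,n')=(NK+s,NK+i)$ and $D=(N-N_0)K+O(\delta k)$. The term is negligible unless $N=N_0$. For $N=N_0$ there is exactly one such term. Its positive leaves are $s-2K$ and $N_0+2$ copies of $K$. Its negative leaves are $-i$ and $N_0$ copies of $-K$. For this term, with no error,
$$\mathcal E=2\gamma+g(s)+g(i)+\chi_i+\psi_s=\Lambda+g(i)+\chi_i .$$
By (11) it is negligible for $i\in X'$. For $i\in X$ we have $\mathcal E=\Lambda$, and we have shown that every other partition of the same leaves has $\mathcal E>\Lambda$. Lemma 2(3) therefore applies and gives the second summand of (13). This proves the claim.

**Step 4: A sphere of hidden states.** For $\zeta$ in the unit sphere $\mathbb S^{r-1}\subset\mathbb R^X$, define
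$$L_\zeta:\mathbb R^{X+X}\to\mathbb R^X,\qquad(L_\zeta a)_j=\sum_{i\in X}h_{ij}a_{i+j}\zeta_i.$$
This map is onto. Otherwise, some $\zeta'\ne0$ would satisfy $\sum_{i+j=s}h_{ij}\zeta_i\zeta'_j=0$ for every $s$. Take $s$ to be the sum of the largest indices in the supports of $\zeta$ and $\zeta'$. That sum has exactly one nonzero summand, a contradiction.

The right inverse $L_\zeta^\dagger=L_\zeta^*(L_\zeta L_\zeta^*)^{-1}$ is thus continuous and odd in $\zeta$. For $v\in\mathbb R^X$ and $w\in\mathbb R^{I\setminus X}$, substitute
$$a_{2j_0}=1,\qquad a|_{X+X}=L_\zeta^\dagger v,\qquad\xi=(\zeta,w).$$
Then (13) at $t'=0$ becomes
$$(v,w)\longmapsto\big(-v,\ w-Q_\zeta v-w_\zeta\big).$$
Here $Q_\zeta$ is a linear map depending continuously on $\zeta$. The vector $w_\zeta$ has entry $h_{i,2j_0-i}\,\zeta_i$ at $2j_0-i\in X'$, and it vanishes at the far modes.

This affine map is invertible, uniformly in $\zeta$, and its zero is $(0,w_\zeta)$. Apply Step 3 and the contraction principle. For large $T$, the map $R^{T,0}$ has a unique zero $(v(\zeta),w(\zeta))$ in the closed unit ball about $(0,w_\zeta)$. This zero is continuous in $\zeta$, and it tends to $(0,w_\zeta)$ uniformly as $T\to\infty$.

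Negating $(\zeta,v,w)$ fixes $a$ and negates $\xi$, so it negates $R^{T,0}$. By uniqueness, $v(\zeta)$ and $w(\zeta)$ are odd in $\zeta$. The data (12) lie in $\mathcal D_B$ for large $T$ and small $\eta$. They give a continuous family of solutions $u^\zeta$ with
$$u^{-\zeta}(t,x)=u^\zeta(t,x+\pi).$$
All resolved odd modes of $u^\zeta(T)$ vanish. Hence
$$\mathcal P_ku^\zeta(T)=\mathcal P_ku^{-\zeta}(T). \tag{15}$$

Now consider time $T+\tau$. For $i\in X$ and $j=2j_0-i$, formula (13) gives, uniformly in $\zeta$,
$$R_j^{T,\tau}\longrightarrow h_{ij}\big(e^{\sigma(j)\tau}-e^{\omega_{ij}\tau}\big)\zeta_i .$$
The factors multiplying $\zeta_i$ are nonzero. So for large $T$, every $u^\zeta(T+\tau)$ has a nonzero resolved odd mode. By compactness of the sphere, there is $\varepsilon>0$ with
$$\|\mathcal P_ku^\zeta(T+\tau)-\mathcal P_ku^{-\zeta}(T+\tau)\|_2\ge\varepsilon\qquad\text{for all }\zeta. \tag{16}$$

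**Step 5: Conclusion.** Let $Z:\mathcal D_B\to\mathbb R^m$ be continuous with $m<c_0k$, so that $m\le r-1$. By the Borsuk–Ulam theorem, every continuous map $\mathbb S^{r-1}\to\mathbb R^m$ identifies a pair of antipodal points. Hence $Z(u_0^\zeta)=Z(u_0^{-\zeta})$ for some $\zeta$. Together with (15) and (16), this proves the precise assertion.

For $T\in\tau\mathbb N$, the state $z_T$ of a clocked model is a continuous function of $u_0$. A model with $m<c_0k$ therefore makes the same prediction for two different targets. Thus $m^*\ge c_0k$. The upper bound was noted in Section 3. ∎

### B.4 Proofs of the Lemmas

**Proof of Lemma 2.** (1) Put $\varrho=\kappa-\theta/2$ and $T'=T+\tau$. By (6), $\varrho|n|-\sigma(n)\ge\theta|n|/2$. Use the norm
$$\sum_{n\neq0}\ \sup_{0\le t\le T'}e^{\varrho|n|(T'-t)}|b_n(t)|.$$
The weight is submultiplicative in $n$. The bilinear Duhamel operator of (5) therefore has norm at most
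$$\sup_{n\ne0}\frac{|n|/2}{\varrho|n|-\sigma(n)}\le\frac1\theta.$$
So Picard iteration converges on the complex ball
$$\sum_pe^{\varrho|p|T'}|b_p(0)|<\theta/8.$$
The solution is holomorphic in the data there and has norm at most $\theta/4$, for every $T$.

In this weighted norm, the given data are at most a constant times $e^{-\theta T/2}$. By Cauchy's estimates, the remainder after degree $J$ and its first derivatives are at most a constant times $e^{(\varrho k-\theta J/2)T}$. Take $J$ large.

(2) We have $C_{\{p\}}=e^{\sigma(p)t}$, and $C_\mu=0$ if the leaves sum to zero. If $\mu$ has at least two leaves and sum $j$, then $C_\mu(0)=0$ and
$$\dot C_\mu=\sigma(j)C_\mu+\frac j2\sum_{\mu'+\mu''=\mu}C_{\mu'}C_{\mu''}. \tag{17}$$
The sum is over ordered splittings into nonempty multisets. Partitions of $\mu'$ and $\mu''$ combine to a partition of $\mu$, and $\sigma(j)$ corresponds to the one-block partition. Induction and Duhamel's formula give the bound.

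(3) For $p,q>0$ with $p+q<1.2M$,
$$\sigma(p+q)-\sigma(p)-\sigma(q)=2pq\big(1-\nu(2p^2+3pq+2q^2)\big)>0. \tag{18}$$
Let $\mu^+$ be any multiset of positive leaves with sum $n<1.2M$. By induction in (17), $e^{-\sigma(n)t}C_{\mu^+}(t)$ has a finite positive limit. Indeed, the Duhamel integrand is positive, and it decays exponentially by (18). The same holds for a multiset $\mu^-$ of negative leaves, up to the sign $(-1)^{\#\mu^--1}$.

Now apply (17) to $\mu=\mu^++\mu^-$. The splitting by sign contributes $jC_{\mu^+}C_{\mu^-}$, which is asymptotic to a nonzero multiple of $e^{\omega t}$. The partition by sign refines no other splitting. By part (2) and the uniqueness hypothesis, all other splittings therefore have strictly smaller growth rates. Comparison with the one-block partition gives $\sigma(j)<\omega$.

Integrating (17) gives $C_\mu(t)\sim(-1)^{\#\mu^--1}he^{\omega t}$ with $h>0$. The relation $b_{-p}(0)=-b_p(0)$ contributes a further factor $(-1)^{\#\mu^-}$. ∎

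**Proof of Lemma 3.** Call a block *low* if its sum has modulus at most $M/2$, and *high* otherwise. All summands on the right of (8) are nonnegative.

For $0\le n\le M/2$, (6) gives $c(n)\ge Mn/6$. So the moduli of the low block sums add up to at most $4.5k$.

For $n>M/2$, (6) gives $c(n)\ge\frac5{12}(n-M)^2$. So the modulus of a high block sum is within $2\sqrt{Mk}\le2\delta M$ of $M$. By (7), each high block costs at least $0.3Mk-O(k^2)$, so there are at most two. Since the block sums add up to $j\le k$, there are either none or two of opposite signs.

Suppose that there are none. On $[0,5k]$, the function $\sigma$ is increasing, is superadditive by (18), and satisfies $\sigma'\le10k$. Hence
$$\sum_a\sigma(n_a)\le\sigma\Big(\sum_a|n_a|\Big)\le\sigma(i)+10k(\|\mu\|-i).$$
Since $\kappa-10k\ge M/2$, this gives (L).

Suppose that there are two. By (8) and then (7),
$$\mathrm{cost}\ge c(n)+c(n')+\tfrac16ME\ge2\gamma+(1-O(\delta))\Big(\tfrac12(n-n')^2+2D^2\Big)+\tfrac16ME-O(\delta k^2).$$
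The low block sums have total modulus at most $E$, so $|n-n'-j|\le E$. Thus $\frac12(n-n')^2\ge\frac12j^2-kE$, and (H) follows. ∎

**Proof of Lemma 4.** Suppose first that $x\le k^{3/2}$. Since $x\ge100k$, some integer $N$ has $x/N\in[0.74k,0.76k]$. Let $K$ be an even integer nearest to $x/N$. Then $|x-NK|\le N\le2\sqrt k\le\delta k$.

For larger $x$ we use van der Corput's estimate (Titchmarsh, 1986, Theorems 5.9, 5.11 and 5.13). It states that if $q\ge2$, $Q=2^{q-1}$, and $f$ is real and smooth with $\lambda\le|f^{(q)}|\le C\lambda$ on an interval of length $L\ge1$, then the sum over the integers in that interval satisfies
$$\Big|\sum_ye^{2\pi\mathrm if(y)}\Big|\lesssim_{q,C}L\lambda^{1/(2Q-2)}+L^{1-2/Q}\lambda^{-1/(2Q-2)}.$$

Choose the integer $q\in[2,A+1]$ with $k^{-3/2}\le xk^{-q-1}<k^{-1/2}$. For each fixed integer $h\ne0$, apply the estimate to $f(y)=hx/(2y)$ on $[0.36k,0.39k]$, where $\lambda\asymp_{h,A}xk^{-q-1}$. Since $3/(4Q-4)<2/Q$, the sum is $o(k)$, uniformly in $x$.

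By Weyl's criterion, the fractional parts of $x/K$, over even $K\in[0.72k,0.78k]$, become equidistributed as $k\to\infty$, uniformly in $x$. For large $k$, one of them is smaller than $\delta$, and then $\operatorname{dist}(x,K\mathbb Z)\le\delta k$. ∎
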